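# How Invisible Can the Handshake Be? Sharp Limits on Collusion Hidden from Price Audits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maker–taker game of Foscari et al. (2025a), a strategy profile is collusive when the log-ratio $M_t$ of the market price to its no-impact counterfactual tends to infinity. We determine how much collusion can be hidden from an auditor who knows the law of the shocks and sees the whole price series, but not the quotes or the shocks. For log-shocks with a smooth positive density and exponential moments, every undetectable collusive profile satisfies
$$\limsup_{t\to\infty}\frac{M_t}{\sqrt{t\log\log t}}\le(1+\sqrt2)\sqrt K\quad\text{almost surely},$$
and the constant is optimal. Here $K$ is given by a variational formula, and equals the log-variance for log-normal shocks. The bound holds for all history-dependent strategies, hence for every learning algorithm. We also characterize the concave floors above which $M_t$ can stay undetected. Finally, for log-normal shocks and without the requirement of collusion, the price can undetectably track fictitious fundamentals with nondecreasing root-mean-square error $O(r(t))$ exactly when $\sum_t r(t)^{-4}<\infty$.

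## 1 Introduction

Foscari et al. (2025a,b) showed that a market maker and a market taker who learn to increase their mark-to-market wealth can drive the price arbitrarily far above fundamentals. This handshake is invisible in the sense that it leaves no record of an agreement. Statistically, however, it is easy to see. Under every collusive stationary profile of their parameterization the mispricing $M_t$ grows linearly, so the average return reveals it.

Their definition of collusion asks only that $M_t\to\infty$, and $M_t$ involves a counterfactual price that outsiders never observe. The players do observe it, and can adapt their trades to it. This leads to our question:

*How large can the mispricing be if no test on the price series is to detect it?*

Under a regularity assumption on the shocks (assumption 1), we give three answers, each with a construction and a matching impossibility result.

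- **Peaks.** Undetectable collusion obeys a law of the iterated logarithm with optimal constant $(1+\sqrt2)\sqrt K$ (theorem 1). This is our main result.
- **Floors.** The mispricing can undetectably stay above an unbounded concave function $f$ if and only if $\sum_t f(t)^2/t^2<\infty$ (theorem 2).
- **Decoupling.** For log-normal shocks, players who accept episodes of underpricing can make the price follow an independent copy of the fundamentals, or their mirror image. The threshold for the tracking error is $t^{1/4}$, with an exact integral test (theorem 3).

For log-normal shocks with log-variance $\sigma^2$, the classical law of the iterated logarithm, applied to both prices, bounds the peak constant by $2\sqrt2\,\sigma$. An undetectable profile attains this value, but no collusive one does. Players who ignore the shocks get at most $\sqrt2\,\sigma$. The answer for collusion, $(1+\sqrt2)\sigma$, lies strictly between the two. It is approached by a maker who, on rare occasions, supports the price for as long as the news stays bad.

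The impossibility results apply to every learning rule. The constructions are feasible profiles, and we do not claim that they are equilibria or limits of gradient ascent.

## 2 Related works

**Collusion and its detection.** Foscari et al. (2025a) characterize stationary collusive profiles by the sign of a drift and study how learners reach them. The extended version (Foscari et al., 2025b) adds noisy gradients and farsighted objectives. Hartline et al. (2024) audit pricing algorithms through their regret. Xu et al. (2026) construct collusion in auctions that no test on a single bidder's history can detect, although joint tests can. Our auditor may use any test on the price series.

**Covert control.** The order $\sqrt t$ is familiar from covert communication (Bash et al., 2013). Bai et al. (2017) bound the damage done by an attacker of a linear system under a constraint on the divergence rate. The closest result we know of is the square-root law for covert control of Markov decision processes (arXiv:2612.48345). It gives the order of the gain over a finite horizon under a Kullback–Leibler budget, and lists exact constants and sequential supervisors as open directions. For the market model, we obtain almost sure bounds with an exact constant against sequential audits. Randomized trading whose duration is limited by a public likelihood ratio also appears in arXiv:2612.40434. Hiding a large signal by using it rarely is the principle behind sparse mixtures (Ingster, 1997).

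**Hidden drifts.** Deterministic shifts of an i.i.d. sequence are covered by Kakutani (1948) and Shepp (1965), and the construction in theorem 2 is an instance of their criterion. Sato and Tamashiro (1995) study one-sided random shifts independent of the noise. Our shifts depend on the noise, which changes the constant. The quantity $K$ is a one-sided version of the variance bounds of Barankin (1949) and Chapman and Robbins (1951).

Summers (1986) argued that large valuation errors can escape standard tests on returns. In continuous time a drift can be hidden perfectly (Kyle, 1985; Jeulin and Yor, 1990). Theorem 3 uses a discrete analogue of that idea and finds its exact cost.

## 3 Model

We use the model of Foscari et al. (2025a), with time indexed so that the initial price is $P_0$. The market price and the fundamental price are
$$P_t=(P_{t-1}+\delta_t)\,\varepsilon_t,\qquad F_t=F_{t-1}\,\varepsilon_t,\qquad F_0=P_0,$$
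where $\delta_t$ is the price impact and the shocks $\varepsilon_t>0$ are i.i.d. Let $\xi_t=\log\varepsilon_t-\mathbb E\log\varepsilon_t$, with law $\mu$ and variance $\sigma^2$.

**Assumption 1** (Regular shocks). *We have $\mathbb E e^{d|\xi_t|}<\infty$ for some $d>0$, and $\mu$ has a density $p=e^{-V}$ with $V\in C^2(\mathbb R)$ and $V''$ bounded.*

The moment condition is also used by Foscari et al. (2025b). Normal and logistic laws satisfy the assumption, which is in force throughout.

### 3.1 Two-player game

The maker $\mathbb M$ and the taker $\mathbb T$ start with positive cash $C_0^{\mathbb M},C_0^{\mathbb T}$ and positive inventories $I_0^{\mathbb M},I_0^{\mathbb T}$. In round $t$ the maker quotes $\alpha_t\ge0\ge\beta_t$, and the taker chooses a quantity $Q_t$. The impact is $\delta_t=\alpha_t\sqrt{Q_t}$ for a buy and $\delta_t=\beta_t\sqrt{-Q_t}$ for a sell. The trade settles at the unit price $P_{t-1}+\delta_t$, and then $\varepsilon_t$ is realized.

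Strategies may depend on the whole history and on private randomness independent of the shocks. Let $\mathcal G_t$ be generated by this randomness and by $\varepsilon_1,\dots,\varepsilon_t$. A profile is *feasible* if prices, cash and inventories remain positive. We consider only feasible profiles.

Define the log-impact, the centered log-return and the mispricing by
$$u_t=\log\Big(1+\frac{\delta_t}{P_{t-1}}\Big),\qquad X_t=\xi_t+u_t,\qquad M_t=\log\frac{P_t}{F_t}=\sum_{i\le t}u_i .$$
The process $u$ is predictable: $u_t$ is $\mathcal G_{t-1}$-measurable. A profile is *collusive* if $M_t\to\infty$ almost surely.

## 4 Strategy profiles

Feasibility places no restriction on the log-impact.

**Lemma 1** (Implementation). *Every real predictable process $u$ is the log-impact of a feasible profile in which the taker only reacts to the current quotes and state.*

*Proof.* Let $k(v)=\frac12\min\{v,v^{-1/2}\}$. The map $v\mapsto vk(v)$ is a bijection of $[0,\infty)$, and $k^2(1+vk)\le3/8$. The maker solves $vk(v)=|e^{u_t}-1|$. With all state variables taken at time $t-1$, put
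$$A=\min\{I^{\mathbb M},C^{\mathbb T}/P\},\qquad B=\min\{I^{\mathbb T},C^{\mathbb M}/P\}.$$
If $u_t\ge0$, the maker quotes $(vP/\sqrt A,\,0)$ and the taker buys $k(v)^2A$. Otherwise the maker quotes $(0,\,-vP/\sqrt B)$ and the taker sells $k(v)^2B$. In both cases $P+\delta_t=Pe^{u_t}$, and nobody gives up more than $3/8$ of any holding. □

Observing the prices is equivalent to observing $X=(X_t)_{t\ge1}$. Under the competitive benchmark $u\equiv0$, the law of $X$ is $\mathbb P_0=\mu^{\otimes\mathbb N}$.

**Definition 1** (Audit). *An audit of level $\lambda$ is a stopping time of $X$ that is finite with $\mathbb P_0$-probability at most $\lambda$. The audit fires when it stops.*

**Definition 2** (Invisibility). *A profile is invisible if the law of $X$ is absolutely continuous with respect to $\mathbb P_0$. It is $\gamma$-invisible if, in addition, the two laws are within total variation distance $\gamma$.*

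Against a $\gamma$-invisible profile, an audit of level $\lambda$ fires with probability at most $\lambda+\gamma$, even if it runs forever.

**Definition 3** (Exposure). *An event is exposed if there is a Borel set $\mathcal N$ with $\mathbb P_0(\mathcal N)=0$ such that, under every profile, $X\in\mathcal N$ almost surely on that event.*

**Lemma 2.** *(a) An exposed event has probability zero under every invisible profile. Moreover, for each $\lambda>0$ a single audit of level $\lambda$ fires almost surely on that event, under every profile.*

*(b) Suppose that $X$ consists of independent finite blocks whose $\chi^2$-divergences from the benchmark have sum $s<\infty$. Then the profile is $\frac12\sqrt{e^s-1}$-invisible.*

*Proof.* (a) The first claim is immediate. By outer regularity, $\mathcal N$ lies in an open set of $\mathbb P_0$-measure at most $\lambda$. This set is a countable union of cylinders. Stop as soon as the observed returns place $X$ in one of them.

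(b) The likelihood ratios of the first $n$ blocks form a $\mathbb P_0$-martingale with second moments $\prod_{j\le n}(1+\chi_j^2)\le e^s$. Its $L^2$ limit is the density of the law of $X$, and Cauchy–Schwarz gives the bound. □

## 5 Limits of invisible collusion

Norms and inner products are those of $L^2(\mu)$. For $u\in\mathbb R$ and a finitely supported probability measure $\nu$ on $\mathbb R$, let
$$h_u(x)=\frac{p(x-u)}{p(x)}-1,\qquad h_\nu=\int h_u\,d\nu(u),\qquad m(\nu)=\int u\,d\nu(u).$$
A log-impact drawn from $\nu$ adds $m(\nu)$ to the expected mispricing and costs $\|h_\nu\|^2$ in $\chi^2$-divergence. The best trade-off is
$$K=\sup_{\nu:\ m(\nu)>0}\frac{m(\nu)^2}{\|h_\nu\|^2}.\tag{1}$$
Let $J=\|V'\|^2$ be the Fisher information. Appendix A.1 shows that $1/J\le K\le\sigma^2$. In particular, $K=\sigma^2$ for log-normal shocks. Both inequalities are strict for logistic $\mu$.

Write $\ell(t)=\sqrt{t\log\log t}$.

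**Theorem 1** (Peaks). *Under assumption 1, the following statements hold.*

*(A) The event*
$$\Big\{\inf_t M_t>-\infty\ \text{ and }\ \limsup_{t\to\infty}\frac{M_t}{\ell(t)}>(1+\sqrt2)\sqrt K\Big\}$$
*is exposed. In particular, every invisible collusive profile has $\limsup_t M_t/\ell(t)\le(1+\sqrt2)\sqrt K$ almost surely.*

*(B) For all $\gamma,\eta>0$ there is a $\gamma$-invisible collusive profile with $\limsup_t M_t/\ell(t)\ge(1+\sqrt2)\sqrt K-\eta$ almost surely.*

To see where the constant comes from, take $\mu=N(0,1)$ and a geometric sequence of times $t_n$. A gap opens when the price rises or the fundamentals fall. The price can rise by at most $\sqrt2\,\ell(t_n)$ without attracting attention.

The fundamentals also fall by that much, but only with probability about $1/n$, and the players cannot foresee when. To benefit from a fall they must already be supporting the price. If $M$ is bounded below, a trend test forces the set of scales $n$ at which they do so to have density at most about $n^{-1/2}$. They can therefore catch only falls of probability about $n^{-1/2}$, and these have size $\ell(t_n)$.

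For general shocks, a duality argument supplies the statistic to which this reasoning applies. The full proof of (A) is in appendix A.2. Part (B), proved in appendix A.3, uses the following profile.

**Strategy 1.** *Fix $\nu$ with $m(\nu)>0$, put $h=h_\nu$, and draw $U_1,U_2,\dots$ independently from $\nu$. To push in round $t$ means to set $u_t$ to the next unused $U_i$. In all other rounds $u_t=0$.*

*Block $n$ consists of the $T_n$ rounds in $((n-1)!,\,n!]$. For $n\ge n_0$ let*
$$\omega_n=\sqrt{\log n}-6,\qquad p_n=n^{-1/2}e^{-4\sqrt{\log n}},\qquad q_n=\frac{(1+\sqrt2)\,\omega_n}{\|h\|\sqrt{T_n}} .$$
*Each block $n\ge n_0$ is independently active with probability $p_n$. Let $\Lambda_k$ be the product of $1+q_nh(X_t)$ over the first $k$ rounds of the block. In an active block the maker pushes with probability $q_n$ in each round, up to and including round*
$$\tau=\inf\Big\{k\le T_n:\ \log\Lambda_k>\frac{\omega_n^2k}{2T_n}+4\omega_n\Big\},\qquad\inf\emptyset=\infty .$$

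Here $\Lambda_k$ is the evidence for pushing that the returns have supplied. The boundary rises more slowly than this evidence typically does. Pushing therefore lasts for a whole block only when bad shocks mask it.

**Remark 1** (Order flow). For log-normal shocks, $\nu$ can be a point mass at a small $u>0$. The taker can then buy $Q_t=2^{-t-1}e^{-u}\min\{I_0^{\mathbb M},C_0^{\mathbb T}/P_{t-1}\}$ in every round, while the maker sets the impact through $\alpha_t$. This profile is feasible and its orders are functions of past prices. Part (B) then also holds against an auditor who sees the orders.

Peaks are rare. The next result gives the level of mispricing that can be held at all large times.

**Theorem 2** (Floors). *Let $f:\{0,1,\dots\}\to[0,\infty)$ be concave, nondecreasing and unbounded, with $f(0)=0$. Under assumption 1, the following statements hold.*

*(A) If $\sum_t f(t)^2/t^2=\infty$, the event $\{M_t\ge f(t)\text{ for all large }t\}$ is exposed.*

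*(B) If the sum is finite, then for every $\gamma>0$ some $\gamma$-invisible profile has $M_t\ge f(t)$ for all large $t$.*

For example, a floor of order $\sqrt t/(\log t)^a$ can be held invisibly if and only if $a>1/2$. Part (A) follows from the trend test mentioned above. See appendix A.4.

## 6 Decoupling from fundamentals

We now allow underpricing and assume log-normal shocks. Fix $\rho\in[-1,1)$. Using a private independent copy $\xi'$ of $\xi$, the maker can generate fictitious shocks $\tilde\xi_t=\rho\xi_t+\sqrt{1-\rho^2}\,\xi'_t$. Let $\tilde F$ be the fundamental price built from $\tilde\xi$ in place of $\xi$. For $\rho=0$ it is independent of $F$. For $\rho=-1$ it responds to every shock with the wrong sign.

**Theorem 3** (Fourth-root law). *Let the shocks be log-normal and let $r$ be positive and nondecreasing. Consider the tracking condition*
$$\mathbb E\big[\log^2(P_t/\tilde F_t)\big]=O\big(r(t)^2\big).\tag{2}$$

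*(A) If $\sum_t r(t)^{-4}=\infty$, there is a $\mathbb P_0$-null set that contains $X$ almost surely under every profile satisfying (2).*

*(B) If the sum is finite, then for every $\gamma>0$ some $\gamma$-invisible profile satisfies (2).*

Tracking within $r$ requires impacts of order $1/r$. The construction makes each impact independent of all past returns, so that it only changes the return variance by order $r^{-2}$. This costs order $r^{-4}$ in divergence, and a variance test shows that the cost cannot be avoided. See appendix A.5.

**Corollary 1.** *For log-normal shocks, some invisible profile has $\limsup_t M_t/\ell(t)=2\sqrt2\,\sigma$ almost surely. Hence the condition $\inf_tM_t>-\infty$ cannot be removed from theorem 1(A).*

*Proof.* Take $\rho=-1$ and $r(t)=t^{1/3}$. In the construction the tracking error is Gaussian, so it is $o(\sqrt t)$ almost surely by Borel–Cantelli. Thus $M_t=-2\sum_{i\le t}\xi_i+o(\sqrt t)$, and the law of the iterated logarithm applies. □

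## 7 Future works and conclusion

Our auditor knows $\mu$ and does not see the quotes. An auditor who does not know $\mu$ can only do worse against our constructions, but the matching bounds in that setting remain open. One who sees both quotes and orders can compute $M_t$ directly. It is also open whether wealth-maximizing learners who are penalized on detection would find profiles like strategy 1. Our results are asymptotic, and we have not tried to make that strategy effective at practical horizons.

In conclusion, under regular shocks, collusion in the maker–taker game can be made statistically invisible. Price audits reduce it from linear growth to peaks of at most $(1+\sqrt2+o(1))\sqrt{Kt\log\log t}$, and cannot reduce it further. With log-normal shocks, they cannot even certify that prices move in the same direction as fundamentals.

## A Technical Appendix

Besides the Hartman–Wintner law of the iterated logarithm, we use three standard facts.

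**(F1)** Let $N_t$ be a sum of conditionally centered terms whose conditional variances add up to at most $c\,\Gamma_t<\infty$, with $\Gamma$ nondecreasing. Then $N_t=O(1)+o(\Gamma_t)$ almost surely. This is the strong law for locally square-integrable martingales.

**(F2)** If $B_j\in\mathcal H_j$ for a filtration $(\mathcal H_j)$, then only finitely many $B_j$ occur, almost surely on $\{\sum_j\mathbb P(B_j\mid\mathcal H_{j-1})<\infty\}$. This is Lévy's Borel–Cantelli lemma.

**(F3)** Let $R$ be a centered random walk whose steps have an exponential moment and variance at most $s^2$. If $x\ge1$ and $x^3/\sqrt T$ is small enough, then
$$\mathbb P\Big(\max_{j\le T}R_j\ge xs\sqrt T\Big)\le2e^{-x^2/2}.$$
This is Doob's inequality for $e^{\lambda R_j}$ with $\lambda=x/(s\sqrt T)$.

### A.1 The constant $K$ and two tests

Let $L=\sup|V''|$. Taylor's formula gives $|\log(1+h_u)-uV'|\le Lu^2/2$. Since $1+h_u$ has mean one under $\mu$, we get $\mathbb Ee^{uV'(\xi)}\le e^{Lu^2/2}$ for all $u$. Thus $V'$ and every $h_u$ have moments of all orders. The inequality $|e^{z+y}-1-z|\le e^{|z|}(|y|e^{|y|}+z^2/2)$ then gives
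$$\|h_u-uV'\|\le C_R\,u^2\qquad\text{for }|u|\le R.\tag{3}$$
Point masses at $u\downarrow0$ in (1) show that $K\ge1/J$. Since $m(\nu)=\langle h_\nu,x\rangle$, Cauchy–Schwarz shows that $K\le\sigma^2$.

**Lemma 3** (Dual statistic). *For every $\eta>0$ there is a Lipschitz function $\psi$ with $\mathbb E\psi(\xi)=0$, $\|\psi\|\le\sqrt K+\eta$, and*
$$\mathbb E\psi(\xi+u)\ge u-\eta u^2\qquad\text{for all }u\in\mathbb R .$$

*Proof.* Let $\nu$ range over the probability measures on a fixed finite set. By the minimax theorem and (1),
$$\max_{\|\phi\|\le\sqrt K}\ \min_\nu\big(\langle\phi,h_\nu\rangle-m(\nu)\big)=\min_\nu\big(\sqrt K\|h_\nu\|-m(\nu)\big)\ge0 .$$
So the weakly compact sets $\{\phi:\|\phi\|\le\sqrt K,\ \langle\phi,h_u\rangle\ge u\}$, for $u\in\mathbb R$, have the finite intersection property. Let $\psi_0$ belong to all of them. Letting $u\to0$ from both sides and using (3) gives $\langle\psi_0,V'\rangle=1$.

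It remains to regularize $\psi_0$. Put $e_\phi(u)=\langle\phi,h_u-uV'\rangle$, so that $e_{\psi_0}\ge0$. By (3), and because $\langle\phi,h_u\rangle=\mathbb E\phi(\xi+u)-\mathbb E\phi(\xi)$,
$$|e_\phi(u)|\le C_R\|\phi\|u^2\qquad\text{for }|u|\le R,\tag{4}$$
$$e_\phi(u)\ge-B-(1+|u|\sqrt J)\|\phi\|\qquad\text{if }\phi\ge-B.\tag{5}$$

Let $\psi_1=\max\{\psi_0,-B\}$. The function $\psi_1-\psi_0$ is nonnegative, and its norm vanishes as $B\to\infty$. Apply (4) to it for $|u|\le1$, and apply (5) with lower bound $0$ for $|u|>1$. For large $B$ this gives $e_{\psi_1}(u)\ge-\eta u^2/2$ for all $u$.

Fix such a $B$. By (5) there is $R$ such that $e_\phi(u)\ge-\eta u^2$ whenever $|u|>R$, $\phi\ge-B$ and $\|\phi\|\le\sqrt K+1$. Choose a Lipschitz $\psi_2\ge-B$ close to $\psi_1$ in $L^2(\mu)$. By (4), if it is close enough then $e_{\psi_2}(u)\ge-\eta u^2$ also for $|u|\le R$. Finally, set
$$\psi(x)=\psi_2(x)-\mathbb E\psi_2(\xi)+\big(1-\langle\psi_2,V'\rangle\big)x .$$
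Then $\mathbb E\psi(\xi+u)=u+e_{\psi_2}(u)$ and $\|\psi\|\le\sqrt K+(1+\sigma\sqrt J)\|\psi_2-\psi_0\|$. The last norm can be made arbitrarily small. □

**Remark 2.** For logistic $\mu$ we have $1/J<K<\sigma^2$. If $K=1/J$, equality in Cauchy–Schwarz would give $\psi_0=V'/J$. This function is bounded, which contradicts $\langle\psi_0,h_u\rangle\ge u$ for large $u$.

For the second inequality, the function $\phi=V'/J-x$ has $\mathbb E\phi'(\xi)=0$ and $c=\sup|\phi''|<\infty$. Hence for $s>0$ the function $\psi=x+s(\phi+c(x^2-\sigma^2))$ satisfies $\langle\psi,h_u\rangle\ge u$ for all $u$. By symmetry of $\mu$, we get $K\le\|\psi\|^2=\sigma^2-2s(\sigma^2-1/J)+O(s^2)$, which is less than $\sigma^2$ for small $s$.

**Lemma 4** (Trend test). *Let $w_t\ge0$, and suppose that the tails $a_i=\sum_{t\ge i}w_t$ are square-summable. Then $\sum_ia_iX_i$ converges $\mathbb P_0$-almost surely. Under any profile, $\sum_tw_tM_t^+<\infty$ almost surely on the event that this series converges and $\inf_tM_t>-\infty$.*

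*Proof.* The series $\sum_ia_i\xi_i$ converges almost surely, which proves the first claim. On the stated event, the partial sums
$$\sum_{i\le T}a_iu_i=\sum_{t\le T}w_tM_t+a_{T+1}M_T$$
are therefore bounded. If $M_t\ge-c$ for all $t$, with $c\ge0$, then $\sum_{t\le T}w_tM_t^+\le\sum_{i\le T}a_iu_i+ca_1$. □

### A.2 Proof of Theorem 1(A)

Fix $\eta\in(0,1)$, take $\psi$ from lemma 3, and put $\kappa=\sqrt K+\eta$. The letter $C$ denotes constants that depend only on $\mu$. Define
$$S_t=\sum_{i\le t}\psi(X_i),\qquad Z_t=\sum_{i\le t}\psi(\xi_i),\qquad\Gamma_t=\sum_{i\le t}u_i^2 .$$
Let $t_n=\lceil(1+\eta)^n\rceil$, for $n$ large enough that these times are distinct. Put $\ell_n=\sqrt{t_n\log n}$, so that $\ell_n\sim\ell(t_n)$. Choose an integer $k$ with $(1+\eta)^{-k}\le\eta$.

**The null set.** Consider the following conditions on $X$.

1. For all large $t$, $\big|\sum_{i\le t}(X_i^2-\sigma^2)\big|\le C\ell(t)$.
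2. For all large $n$, $\big|\sum_{i\le t_n}X_i\big|\le2\sigma\ell_n$ and
$$\max_{t_n\le t\le t_{n+1}}\Big|\sum_{t_n<i\le t}X_i\Big|\le2\sigma\sqrt{(t_{n+1}-t_n)\log n}.$$
3. For all large $N$ and all $n$ with $N-k\le n<N$, we have $S_{t_N}-S_{t_n}\le\kappa\sqrt{2+\eta}\,\ell_N$.
4. The series of lemma 4 converges for the weights $w_{t_n}=n^{-(1+\eta)/2}t_n^{-1/2}$, with $w_t=0$ at all other times.

Each condition has $\mathbb P_0$-probability one. For the first, this is the law of the iterated logarithm. For the second and third, it follows from (F3) and Borel–Cantelli. For the fourth, $a_i=O(w_{t_n})$ when $t_{n-1}<i\le t_n$, so $\sum_ia_i^2=O(\sum_nn^{-1-\eta})<\infty$.

None of the conditions depends on the profile. From now on we work on the event that $X$ satisfies all four and $\inf_tM_t>-\infty$. The sequence $\xi$ also satisfies them almost surely.

**Step 1: comparison with two walks.** By (F1),
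$$\sum_{i\le t}(X_i^2-\xi_i^2)=\Gamma_t+2\sum_{i\le t}u_i\xi_i=(1+o(1))\Gamma_t+O(1).$$
Condition 1 therefore gives $\Gamma_t\le C\ell(t)$ for large $t$.

Given $\mathcal G_{i-1}$, the difference $\psi(X_i)-\psi(\xi_i)$ has mean at least $u_i-\eta u_i^2$ and variance at most $\mathrm{Lip}(\psi)^2u_i^2$. By (F1), the martingale part of $S_t-Z_t$ is $o(\ell(t))$. Hence, for large $t$ and all $0\le t'\le t$,
$$M_t-M_{t'}\le(S_t-S_{t'})-(Z_t-Z_{t'})+C\eta\,\ell(t).\tag{6}$$
Since $M_t=\sum_{i\le t}(X_i-\xi_i)$, condition 2 also gives, for large $n$,
$$\max_{t_n\le t\le t_{n+1}}|M_t-M_{t_n}|\le C\sqrt\eta\,\ell_n,\qquad|M_{t_{n-k}}|\le C\sqrt\eta\,\ell_n.\tag{7}$$

**Step 2: few scales are overpriced.** Call $n$ *hot* if $M_{t_n}\ge\sqrt{t_n}$. Condition 4 and lemma 4 give
$$\sum_{n\text{ hot}}n^{-(1+\eta)/2}<\infty.\tag{8}$$

**Step 3: hot scales miss the largest falls.** For $1\le j\le k$ let
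$$B_{n,j}=\big\{n\text{ is hot and }Z_{t_n}-Z_{t_{n+j}}\ge\kappa\sqrt{1+\eta}\,\ell_{n+j}\big\}.$$
Whether $n$ is hot is known at time $t_n$, and the later increments of $Z$ are independent of $\mathcal G_{t_n}$. By (F3), for large $n$,
$$\mathbb P(B_{n,j}\mid\mathcal G_{t_n})\le2n^{-(1+\eta)/2}\,\mathbf 1\{n\text{ is hot}\}.$$
For each $j$, apply (F2) separately to each residue class of $n$ modulo $j$. By (8), only finitely many $B_{n,j}$ occur.

**Step 4: conclusion.** Let $N$ be large. If $N$ is not hot, then $M_{t_N}<\sqrt{t_N}=o(\ell_N)$.

Otherwise, let $n$ be the smallest hot index in $[N-k,N]$. Either $n=N-k$ or $n-1$ is not hot. In both cases (7) gives $M_{t_n}\le C\sqrt\eta\,\ell_N$. Apply (6) between $t_n$ and $t_N$, bounding the increment of $S$ by condition 3 and that of $Z$ by step 3. This yields
$$M_{t_N}\le\Big(\kappa\sqrt{2+\eta}+\kappa\sqrt{1+\eta}+C\sqrt\eta\Big)\ell_N .$$
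By (7), the same coefficient, with a larger $C$, bounds $\limsup_tM_t/\ell(t)$.

Let $\mathcal N$ be the set of sequences that violate one of the four conditions for some $\eta\in\{1/2,1/3,\dots\}$. This set is $\mathbb P_0$-null, and letting $\eta\to0$ proves the claim. □

**Remark 3** (Feedback is necessary). Suppose that the profile is invisible and $u$ is independent of $\xi$. Condition on $u$ and choose times along which $M_t/\ell(t)$ tends to its upper limit. By the central limit theorem and the Hewitt–Savage law, $Z_t\ge0$ at infinitely many of these times, almost surely. Inequality (6) uses only condition 1. Together with the law of the iterated logarithm for $S$, it gives $\limsup_tM_t/\ell(t)\le\sqrt{2K}$ as $\eta\to0$.

### A.3 Proof of Theorem 1(B)

Implement strategy 1 by lemma 1. The unused $U_i$ are always independent of the past, so the blocks are independent. Fix a large $n$ and drop the index $n$.

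Given the past, a round in which the maker pushes with probability $q$ has return density $1+qh$ with respect to $\mu$. An active block therefore has density $\Lambda_{\tau\wedge T}$ with respect to the benchmark. Unconditionally, the block has density $1+p_n(\Lambda_{\tau\wedge T}-1)$.

Let
$$\theta=2-\sqrt2,\qquad v=q^2\|h\|^2=\frac{(1+\sqrt2)^2\omega^2}{T},\qquad Y=\log(1+qh(\xi)).$$
For large $n$ we have $q\le1/2$, so $qh\ge-1/2$. The functions $(1+z)^\theta\log^j(1+z)$, for $j=0,1,2$, have bounded third derivatives on $[-1/2,\infty)$. Since $h(\xi)$ is centered and has a third moment,
$$\mathbb Ee^{\theta Y}=1-\tfrac12\theta(1-\theta)v+O(q^3),$$
$$\mathbb E\big[Ye^{\theta Y}\big]=(\theta-\tfrac12)v+O(q^3),\qquad\mathbb E\big[Y^2e^{\theta Y}\big]=v+O(q^3).$$
The choice of $\theta$ gives $\theta(1-\theta)v=\sqrt2\,\omega^2/T$ and $(\theta-\frac12)v=\omega^2/(2T)$. Moreover, $Tq^3\to0$. Thus, uniformly in $k\le T$,
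$$\mathbb E_0\Lambda_k^\theta=\exp\Big(-\frac{\omega^2k}{\sqrt2\,T}+o(1)\Big).\tag{9}$$

**Invisibility.** Under $\mathbb P_0$, the process $\Lambda$ is a martingale. By orthogonality of its increments, the divergence of the block is
$$\chi_n^2=p_n^2\,v\sum_{k=0}^{T-1}\mathbb E_0\big[\Lambda_k^2\,\mathbf 1\{\tau>k\}\big].$$
On $\{\tau>k\}$ we have
$$\Lambda_k^2=\Lambda_k^\theta\,\Lambda_k^{\sqrt2}\le\Lambda_k^\theta\exp\Big(\frac{\omega^2k}{\sqrt2\,T}+4\sqrt2\,\omega\Big).$$
By (9), and since $4\sqrt2<6$, for large $n$
$$\chi_n^2\le2p_n^2(1+\sqrt2)^2\omega^2e^{4\sqrt2\,\omega}\le p_n^2e^{6\omega}\le n^{-1}e^{-2\sqrt{\log n}} .$$
These bounds are summable. By lemma 2(b), the profile is $\gamma$-invisible when $n_0$ is large enough.

**Infinitely many blocks are completed.** Call a block *complete* if it is active and $\tau>T$. Let $\mathbb P_\theta$ have density $\Lambda_T^\theta/\mathbb E_0\Lambda_T^\theta$ with respect to $\mathbb P_0$. Under $\mathbb P_\theta$, the increments of $\log\Lambda$ are i.i.d., with mean $\omega^2/(2T)+O(q^3)$ and variance $v+O(q^3)$. Consider the event
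$$\mathcal A=\Big\{\Big|\log\Lambda_k-\frac{\omega^2k}{2T}\Big|\le4\omega\text{ for all }k\le T\Big\}.$$
By Kolmogorov's inequality, $\mathbb P_\theta(\mathcal A)\ge1-(1+\sqrt2)^2/16-o(1)\ge1/2$. On $\mathcal A$ we have $\tau>T$. So an active block is complete with probability at least
$$\begin{aligned}
\mathbb E_0[\Lambda_T\mathbf 1_{\mathcal A}]&=\mathbb E_0[\Lambda_T^\theta]\ \mathbb E_\theta\big[\Lambda_T^{\sqrt2-1}\mathbf 1_{\mathcal A}\big]\\
&\ge\tfrac13\exp\Big(-\frac{\omega^2}{\sqrt2}+(\sqrt2-1)\Big(\frac{\omega^2}2-4\omega\Big)\Big)\ \ge\ \tfrac13e^{-\omega^2/2-2\omega}.
\end{aligned}$$
Multiplying the last bound by $p_n$ gives exactly $e^{-6}/(3n)$. By the second Borel–Cantelli lemma, infinitely many blocks are complete almost surely.

**Size of the peaks.** Toss the $T_n$ push coins of every block in advance. By Chebyshev's inequality, fewer than $(1-1/n)q_nT_n$ of them are heads with probability at most $n^2/(q_nT_n)$, which is summable. Almost surely, every late complete block therefore contains at least $(1-1/n)q_nT_n$ pushes.

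Let $N_t$ be the number of pushes up to time $t$. Then $N_t\to\infty$, and the strong law gives $M_t=\sum_{i\le N_t}U_i\sim m(\nu)N_t$. So the profile is collusive. Since $\omega_n\sqrt{T_n}\sim\ell(n!)$,
$$\limsup_{t\to\infty}\frac{M_t}{\ell(t)}\ge\lim_{n\to\infty}\frac{m(\nu)\,q_nT_n}{\ell(n!)}=(1+\sqrt2)\frac{m(\nu)}{\|h_\nu\|}.$$
Choosing $\nu$ nearly optimal in (1) completes the proof. □

### A.4 Proof of Theorem 2

(A) Since $(f(t)/t)_t$ is not square-summable, there is a square-summable sequence $b\ge0$ with $\sum_tb_tf(t)/t=\infty$. Put $w_t=b_t/t$. By the dual form of Hardy's inequality,
$$\sum_i\Big(\sum_{t\ge i}\frac{b_t}t\Big)^2\le4\sum_tb_t^2,$$
so lemma 4 applies. If $M_t\ge f(t)$ for all large $t$, then $M$ is bounded below and $\sum_tw_tM_t^+=\infty$. Almost surely on this event, $X$ therefore lies in the $\mathbb P_0$-null set where $\sum_ia_iX_i$ diverges.

(B) Let $u_t=2(f(t)-f(t-1))$ for $t>t_0$, and $u_t=0$ otherwise. Then $M_t=2(f(t)-f(t_0))\ge f(t)$ for large $t$. Concavity gives $0\le u_t\le2f(t)/t$. By (3), $\sum_t\|h_{u_t}\|^2\to0$ as $t_0\to\infty$, and lemma 2(b) applies. □

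### A.5 Proof of Theorem 3

Dividing all logarithmic quantities by $\sigma$, we may assume $\sigma=1$. Let $c=\sqrt{(1+\rho)/2}$ and $s=\sqrt{(1-\rho)/2}>0$. Write
$$\xi_t=cA_t+sB_t,\qquad\tilde\xi_t=cA_t-sB_t,$$
where all $A_t,B_t$ are independent standard normal variables. The maker knows $B_t$ after round $t$. The tracking error is $D_t=M_t+2s\sum_{i\le t}B_i$.

**(A)** Let $r_n=r(2^{n+1})$. Since $r$ is nondecreasing and $\sum_tr(t)^{-4}=\infty$, the sequence $(2^{n/2}r_n^{-2})_n$ is not square-summable. Choose a square-summable $b\ge0$ with $\sum_nb_n2^{n/2}r_n^{-2}=\infty$. Put $a_1=0$ and $a_t=b_n2^{-n/2}$ for $2^n<t\le2^{n+1}$. Then $\sum_ta_t^2<\infty$, so $\sum_ta_t(X_t^2-1)$ converges $\mathbb P_0$-almost surely. Under any profile, (F1) gives
$$\sum_{t\le T}a_t(X_t^2-1)=(1+o(1))\sum_{t\le T}a_tu_t^2+O(1).$$
It therefore suffices to show that (2) forces $\sum_ta_tu_t^2=\infty$ almost surely.

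Fix $\eta\in(0,1/4)$ and a large constant $R$. For each large $n$, take $\lfloor2^n/m_n\rfloor$ disjoint windows of length $m_n=\lceil Rr_n^2\rceil$ inside $(2^n,2^{n+1}]$. Give each of them the weight $b_n2^{-n/2}$. The total weight is infinite, because $m_n=O(r_n^2)$ and $\sum_nb_n2^{-n/2}<\infty$.

Over a window of length $m$, we have $|\sum B_i|\ge\eta\sqrt m$ with probability at least $1-\eta$. By (2) and Chebyshev's inequality, if $R$ is large enough then $D$ changes by at most $s\eta\sqrt m$ with probability at least $1-\eta$. Call the window *good* if both events occur. Over a good window $|\sum u_i|\ge s\eta\sqrt m$, so $\sum u_i^2\ge s^2\eta^2$ by Cauchy–Schwarz.

Take any finite family of windows, with total weight $w$. By Markov's inequality, its good windows have weight at least $w/2$ with probability at least $1-4\eta$. Hence
$$\mathbb P\Big(\sum_ta_tu_t^2\ge\tfrac12s^2\eta^2w\Big)\ge1-4\eta .$$
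Let $w\to\infty$ and then $\eta\to0$.

**(B)** Let $b_t=b/r(t)$ for a small constant $b>0$, and put $d_t=\sqrt{1+b_t^2}$. The maker privately draws $H_0\sim N(0,1)$ and sets
$$u_t=s\,b_tH_{t-1},\qquad Y_t=\frac{B_t+b_tH_{t-1}}{d_t},\qquad H_t=\frac{H_{t-1}-b_tB_t}{d_t}.$$
The map $(B_t,H_{t-1})\mapsto(Y_t,H_t)$ is a rotation. By induction, $Y_1,\dots,Y_t,H_t$ are independent standard normal variables, independent of $A$.

The returns $X_t=cA_t+sd_tY_t$ are therefore independent, with laws $N(0,1+s^2b_t^2)$. Their $\chi^2$-divergences from $N(0,1)$ equal $(1-s^4b_t^4)^{-1/2}-1$, and these sum to $O(b^4)$. By lemma 2(b), the profile is $\gamma$-invisible for small $b$.

Let $g_t=(1+d_t)/b_t$, which is nondecreasing and $O(r(t))$. Direct substitution gives $Y_t+B_t=g_t(H_{t-1}-H_t)$. Since $D_t-D_{t-1}=s(d_tY_t+B_t)$, summation by parts yields
$$\frac{D_T}{s}=\sum_{t\le T}(d_t-1)Y_t+g_1H_0+\sum_{t<T}(g_{t+1}-g_t)H_t-g_TH_T .$$
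The first sum has variance at most $\frac14\sum_tb_t^4<\infty$. By the triangle inequality, the remaining terms have $L^2$ norm at most $2g_T$. This proves (2). □
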